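# A plane-wave proof of the Lebesgue-constant criterion for the pointwise consistency of kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vazquez and Bect showed that, under a growth condition on the inverse of the spectral density, the kriging predictor is consistent at a point for all continuous functions if and only if its Lebesgue constant at that point is bounded. This note gives a short elementary proof. The idea is to test the predictor on plane waves, for which consistency can be read directly from the kriging variance. The proof uses no reproducing kernel Hilbert space, no Fourier inversion and no Baire category argument. It does not need the growth condition either.

## 1 Introduction

In a computer experiment, a costly function $f:\mathbb R^d\to\mathbb R$ is evaluated at points $x_1,x_2,\dots$, and its other values must be inferred. *Kriging* models $f$ as a sample path of a random process and predicts $f(x)$ by a weighted sum of the evaluations (Sacks et al., 1989). When $f$ is continuous and the evaluation points come arbitrarily close to $x$, one hopes that the predictions converge to $f(x)$.

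Yakowitz and Szidarovszky (1985) asserted that they do, under a condition on the spectral density. Vazquez and Bect (2010) found a gap in the argument. Their main result, Theorem 2 of their paper, is the corrected statement: convergence holds for every continuous $f$ exactly when the sum of the absolute values of the weights stays bounded. Their proof goes through the reproducing kernel Hilbert space (RKHS) of the process. Our purpose is to prove this theorem directly, quoting only the Weierstrass approximation theorem.

Section 2 fixes the notation and writes the kriging variance in terms of plane waves. Section 3 briefly recalls a companion result of Vazquez and Bect on the No-Empty-Ball property. Section 4, which depends only on Section 2, contains the main theorem and its proof. Section 5 proves the companion result, again without the RKHS.

## 2 A spectral formulation of pointwise consistency

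Let $\xi$ be a real, centered, second-order stationary process on $\mathbb R^d$, with covariance
$$
k(y,z)=\mathsf E[\xi(y)\xi(z)]=\int_{\mathbb R^d}e^{iu\cdot(y-z)}\,\rho(du),
$$
where the spectral measure $\rho$ is finite and positive. In particular, $k$ is continuous. Vazquez and Bect work under the following condition.

**Assumption 1.** The measure $\rho$ has a density $S$, and $S(u)(1+|u|^r)\ge C$ almost everywhere, for some $C>0$ and some integer $r\geq1$.

For the main theorem we need only the following consequence of it.

**Assumption 2.** Every non-empty open ball has positive $\rho$-measure.

Let $(x_n)_{n\ge1}$ be a sequence in $\mathbb R^d$, and let $\mathbb X_0$ be the closure of $\{x_n,\ n\ge1\}$. By stationarity, *we take the prediction point to be $x=0$ throughout.* The kriging predictor $\sum_{j\le n}\lambda_{n,j}\,\xi(x_j)$ is the linear combination of $\xi(x_1),\dots,\xi(x_n)$ closest to $\xi(0)$ in mean square. If a point is repeated, its weight is assigned to its first occurrence. The prediction for a function $f$ and the *Lebesgue constant* are
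$$
L_nf=\sum_{j\le n}\lambda_{n,j}f(x_j),\qquad \Lambda_n=\sum_{j\le n}|\lambda_{n,j}|,
$$
so that $|L_nf|\le\Lambda_n\sup_{\mathbb X_0}|f|$.

Denote by
$$
e_n(u)=\sum_{j\le n}\lambda_{n,j}\,e^{iu\cdot x_j}-1
$$
the prediction error for the plane wave $y\mapsto e^{iu\cdot y}$. The *kriging variance* is then
$$
\sigma_n^2:=\mathsf E\Big[\Big(\sum_{j\le n}\lambda_{n,j}\,\xi(x_j)-\xi(0)\Big)^2\Big]=\int_{\mathbb R^d}|e_n|^2\,d\rho, \tag{1}
$$
as one sees by expanding both squares. Kriging does at least as well as any single observation, so $\sigma_n^2\le 2k(0,0)-2k(0,x_j)$ for all $j\le n$. By continuity of $k$,
$$
0\in\mathbb X_0\ \Longrightarrow\ \sigma_n\to0. \tag{2}
$$

## 3 Mean-square consistency and empty balls

The process has the *No-Empty-Ball* (NEB) property if the converse of (2) holds for every sequence $(x_n)$.

**Proposition 1** (Vazquez and Bect, 2010, Proposition 1).

i) *Assumption 1 implies the NEB property.*

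ii) *The NEB property fails for the Gaussian covariance $k(y,z)=s^2e^{-\alpha|y-z|^2}$, where $s,\alpha>0$.*

This result is not used in Section 4, and its proof is deferred to Section 5.

## 4 Consistency for all continuous functions

To deduce consistency from a bound on $\Lambda_n$, it is enough to have consistency on a dense class of functions. This scheme is classical in the theory of quadrature (Pólya, 1933), and we keep it. The work lies in producing the class.

Following Yakowitz and Szidarovszky, Vazquez and Bect use the Schwartz space. They identify $\sigma_n$ with the norm of the error functional in the dual of the RKHS. They then embed the Schwartz space in the RKHS, using the Fourier description of its norm, the decay of Fourier transforms and Assumption 1. For the converse they invoke the Banach–Steinhaus theorem.

Later work provides another route. The RKHS is dense in the continuous functions on any compact set whenever the support of $\rho$ has an interior point (Micchelli et al., 2006; Sriperumbudur et al., 2011). The usual proof of this rests on the Hahn–Banach theorem, the Riesz representation theorem and uniqueness for Fourier transforms of measures. Ehring et al. (2025) take density of the RKHS as a hypothesis and derive a general convergence criterion for kernel interpolation. Okano et al. (2026) prove consistency of a metric-space-valued version of kriging, given bounded $\Lambda_n$ and a radial spectral measure whose support has an interior point. In view of these results, we claim no novelty for weakening Assumption 1. Our contribution is the proof.

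We take the trigonometric polynomials as the dense class. By (1) and (2), the errors on plane waves tend to zero on average over the frequency. A bound on $\Lambda_n$ makes these errors uniformly Lipschitz in the frequency, so they tend to zero at every frequency. Both devices are familiar elsewhere: testing on plane waves from Lévy's continuity theorem, and the passage from integrals to pointwise values from Barbălat's lemma. For the converse we specialize the construction by which Sokal (2011) proves the uniform boundedness theorem.

**Theorem 1.** *Suppose that Assumption 2 holds, as it does under Assumption 1. If $\mathbb X_0$ is bounded and $0\in\mathbb X_0$, the following are equivalent:*

i) *$L_nf\to f(0)$ for every $f\in C(\mathbb R^d)$;*

ii) *$\sup_n\Lambda_n<\infty$.*

*Proof.* **ii) ⇒ i).** Choose $K,R>0$ with $\Lambda_n\le K$ and $|x_n|\le R$ for all $n$. Since $|e^{ia}-e^{ib}|\le|a-b|$ for real $a,b$,
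$$
|e_n(u)-e_n(v)|\le KR\,|u-v|.
$$
Fix $u\in\mathbb R^d$ and $\varepsilon>0$, and let $B$ be the open ball with center $u$ and radius $\varepsilon/(KR)$. If $|e_n(u)|\ge2\varepsilon$, then $|e_n|\ge\varepsilon$ on $B$, and (1) gives
$$
\sigma_n^2\ge\varepsilon^2\rho(B)>0.
$$
By (2), this happens for only finitely many $n$. Hence $e_n(u)\to0$ for every $u$.

It follows that $L_np\to p(0)$ for every finite linear combination $p$ of plane waves. For $f\in C(\mathbb R^d)$, writing $f=p+(f-p)$ gives
$$
\limsup_{n\to\infty}|L_nf-f(0)|\le(K+1)\sup_{\mathbb X_0}|f-p|.
$$
By the Weierstrass theorem, every continuous function on a compact subset of $\mathbb R^d$ is a uniform limit of such combinations (a special case of Rudin, 1976, Theorem 7.33). The right-hand side can therefore be made arbitrarily small.

**i) ⇒ ii).** Suppose that $(\Lambda_n)$ is unbounded, and choose $n_1<n_2<\cdots$ with $\Lambda_{n_m}\ge4^m$. For each $m$ there is a continuous $g_m:\mathbb R^d\to[-1,1]$ with $L_{n_m}g_m=\Lambda_{n_m}$: place disjoint tent functions of height one at the distinct points among $x_1,\dots,x_{n_m}$, each with the sign of the corresponding weight.

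Set $f_0=0$ and $f_m=f_{m-1}\pm3^{-m}g_m$, with the plus sign if and only if $L_{n_m}f_{m-1}\ge0$. Then $|L_{n_m}f_m|\ge3^{-m}\Lambda_{n_m}$. The $f_m$ converge uniformly to a continuous function $f$, and $|f-f_m|\le\frac12 3^{-m}$. Therefore
$$
|L_{n_m}f|\ge\tfrac12\,3^{-m}\Lambda_{n_m}\ge\tfrac12\,(4/3)^m\to\infty,
$$
and i) fails. ∎

## 5 Proof of Proposition 1

The ideas in this section are not new. The test function in the first part is that of Vazquez and Bect. The second part follows their orthogonality argument, with their appeal to Steinwart et al. (2006) replaced by the one-dimensional power series that underlies it.

i) Suppose that $0\notin\mathbb X_0$. Take a smooth, compactly supported $\varphi$ that vanishes on $\mathbb X_0$ and has $\varphi(0)=1$. By Fourier inversion, $\varphi(y)=\int a(u)e^{iu\cdot y}\,du$ with $a$ rapidly decreasing. Thus $\int a\,e_n\,du=L_n\varphi-\varphi(0)=-1$. The Cauchy–Schwarz inequality, (1) and Assumption 1 give
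$$
1\le\sigma_n^2\int\frac{|a(u)|^2}{S(u)}\,du\le\frac{\sigma_n^2}{C}\int|a(u)|^2(1+|u|^r)\,du.
$$
The last integral is finite and independent of $n$, so $\sigma_n$ does not tend to zero.

ii) Fix a unit vector $w$, and put $t_j=1+1/j$ and $x_j=t_jw$, so that $0\notin\mathbb X_0$. For real $t$, the vectors
$$
v(t)=s\,e^{-\alpha t^2}\left(\frac{(2\alpha)^{m/2}\,t^m}{\sqrt{m!}}\right)_{m\ge0}\in\ell^2
$$
satisfy $\langle v(t),v(t')\rangle=k(tw,t'w)$. Hence $\sigma_n$ is the distance in $\ell^2$ from $v(0)$ to the span of $v(t_1),\dots,v(t_n)$.

If $b\in\ell^2$ is orthogonal to every $v(t_j)$, the entire function $\sum_m b_m(2\alpha)^{m/2}t^m/\sqrt{m!}$ vanishes at points accumulating at $1$, so $b=0$. The $v(t_j)$ therefore span a dense subspace of $\ell^2$, and $\sigma_n\to0$. ∎
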